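\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Stock Markets and the Gap between Average and Worst-Case Regret on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an optimization problem with $m$ possible outcomes that is repeated for $n$ days, the outcome being observed each day. Let $C_n$ be the minimax regret for independent outcomes with an unknown common distribution, and let $R_n$ be the minimax regret for individual sequences. In gambling and coding these differ by a bounded amount. We study how far this relation extends. The problems with $C_n=O(\ln n)$ are exactly the multiples of log-optimal investment in a stock market, with infinitely many assets allowed, and they have $R_n=O(\ln n)$. Beyond stock markets the answer depends on the alphabet. If $C_n=O(n^\alpha)$ with $0<\alpha<1$, then $R_n$ is $O(n^\alpha)$ for $m=2$, is $O(n^\alpha(\ln\ln n)^{1-\alpha})$ for $m=3$, and is $O(n^\alpha(\ln n)^{1-\alpha})$ for $m\ge4$. The last two bounds are attained by fixed problems with bounded payoffs when $\alpha<1/4$ and $\alpha<1/2$, respectively.
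\end{abstract}

\section{INTRODUCTION}

Harremo\"es \cite{Har} asked which relations between finance and information theory are exact. He distinguished three levels. Any convex optimization problem has a regret function. On a stock market the regret is at most information divergence \cite{BC}. It is proportional to information divergence essentially only in Kelly's gambling \cite{Kelly}. We take up the same question for the minimax regret of a problem that is repeated for $n$ days.

In information theory this quantity has two versions. The minimax redundancy $C_n$ refers to an unknown memoryless source, and the regret $R_n$ refers to the worst individual sequence. On $m$ letters both equal $\frac{m-1}{2}\ln n+O(1)$ \cite{XB97,XB00}, so almost nothing is lost by giving up the statistical assumption. Universal portfolios carry the logarithmic bound over to stock markets \cite{Cover,OC}. We prove a converse: if $C_n=O(\ln n)$, then the problem is a stock market up to a change of scale (Theorem \ref{thm:log}).

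Our main result concerns problems that are not stock markets. For $0<\alpha<1$ we show that
\begin{equation}\label{eq:main}
C_n=O(n^\alpha)\quad\Longrightarrow\quad
R_n=\begin{cases}
O(n^\alpha), & m=2,\\
O\big(n^\alpha(\ln\ln n)^{1-\alpha}\big), & m=3,\\
O\big(n^\alpha(\ln n)^{1-\alpha}\big), & m\ge4.
\end{cases}
\end{equation}
The first bound is optimal because $R_n\ge C_n$. We show that the second is optimal for $\alpha<1/4$ and the third for $\alpha<1/2$. The examples have bounded payoffs, do not depend on $n$, and attain the stated orders for all large $n$. The upper bounds are obtained by approximating the given problem by a stock market and investing in that market.

In learning theory, independent data and individual sequences are known to behave differently when there are infinitely many outcomes \cite{BPS}. Abernethy et al.\ \cite{AABR} wrote $R_n$ as a supremum over stochastic processes and related its growth to the smoothness of the optimal payoff. For finitely many outcomes, the rates $\sqrt n$ for bounded losses and $\ln n$ for smooth losses can be achieved by a single forecaster \cite{FLMS,Dew}. The closest work is \cite{Near}, which characterizes $R_n$ for every proper loss up to a factor $m\log n$. The distinctions in (\ref{eq:main}) lie inside that factor. We know of no earlier example with finitely many observed outcomes in which $C_n$ and $R_n$ have different orders.

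Several of our tools are borrowed. Stock markets correspond to Vovk's mixable games \cite{Vovk}, whose description by curvature is known for smooth losses \cite{ERW}. The exponential inequality in the proof of Theorem \ref{thm:approx} is a form of the central condition of \cite{EGMRW}. Our modulus of smoothness is a variant of that of Ditzian and Totik \cite{DT}. We also use Le Cam's two-point method and online gradient ascent \cite{Zin}.

\section{OPTIMIZATION}

There are $m\ge2$ outcomes. An \emph{action} is a vector $a\in\mathbb R^m$, and $a(i)$ is its payoff under outcome $i$. A set of actions that is bounded above determines
\[
F(x)=\sup_a\ip ax,\qquad x\in\mathbb R_+^m .
\]
This function is convex, positively homogeneous and continuous. We allow randomization and count expected payoffs. By separation, any $a$ with $\ip a\cdot\le F$ is a limit of vectors dominated by mixtures of actions. We therefore regard all such vectors as actions and identify the problem with $F$. Payoffs equal to $-\infty$ add nothing, as one may mix in a little of a finite action.

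We write $|x|=\sum_i x_i$ and $\one=(1,\dots,1)$, and $e_i$ are the basis vectors. For each strictly positive $x$ we fix an optimal action $a_x$. For unnormalized vectors, information divergence is $D(y\Vert z)=\sum_i(y_i\ln(y_i/z_i)-y_i+z_i)$. The letters $K$ and $c$ denote positive constants that may change from line to line. Up to Theorem \ref{thm:log} they depend only on $m$.

\begin{defn}
The \emph{regret} of an action is $D_F(x,a)=F(x)-\ip ax$. A \emph{strategy} chooses the action $A_t$ as a function of the earlier outcomes $X_1,\dots,X_{t-1}$. With $N_t$ the vector of counts after $t$ days, put
\[
C_n=\inf_A\sup_P E_P\sum_{t=1}^nD_F(P,A_t),\qquad
R_n=\inf_A\max_{X_1,\dots,X_n}\Big(F(N_n)-\sum_{t=1}^nA_t(X_t)\Big),
\]
where under $E_P$ the outcomes are independent with distribution $P$.
\end{defn}

Thus $C_n$ is the minimax regret of \cite{Har} for the $n$-day problem. Jensen's inequality gives $C_n\le R_n$. It also gives $R_n\le R_{n+1}$, by drawing the last outcome from $N_n/n$.

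\begin{defn}
Let $\Delta(x,v)=F(x+v)+F(x-v)-2F(x)$. The pair $(x,v)$ is \emph{admissible} if $|v_i|\le\min(x_i,\sqrt{x_i})$ for all $i$. The \emph{modulus} $\Omega(t)$ is the supremum of $\Delta(x,v)$ over admissible pairs with $|x|\le t$.
\end{defn}

The modulus is nondecreasing. Dividing $x$ and $v$ by $r^2$ shows that
\begin{equation}\label{eq:scale}
\Delta(x,v)\le r^2\,\Omega(|x|/r^2)\qquad\text{if } r\ge1\text{ and }|v_i|\le\min(x_i,r\sqrt{x_i})\text{ for all }i.
\end{equation}
In particular $\Omega(rt)\le r\Omega(t)$ for $r\ge1$. Every action satisfies
\begin{equation}\label{eq:pair}
D_F(x+v,a)+D_F(x-v,a)\ge\Delta(x,v),
\end{equation}
with equality for $a=a_x$.

\begin{lem}\label{lem:env}
If $y\ge0$, $z\ge\one$ and $|y|,|z|\le t$, then $D_F(y,a_z)\le K\Omega(t)\,(1+D(y\Vert z))$.
\end{lem}
\begin{IEEEproof}
Put $v=y-z$, $g(\tau)=D_F(z+\tau v,a_z)$ and $I(\tau)=\sum_iv_i^2/(z_i+\tau v_i)$. Then $D(y\Vert z)=\int_0^1(1-\tau)I(\tau)\,d\tau$. Let $\tau_0$ be the largest of $1,\frac12,\frac14,\dots$ with $\tau_0^2I(0)\le1$. The pair $(z,\tau_0v)$ is admissible, so $g(\tau_0)\le\Omega(t)$. For $\tau\le\frac12$, (\ref{eq:scale}) gives
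\[
g(2\tau)-2g(\tau)=\Delta(z+\tau v,\tau v)\le\Omega(t)\,(1+\tau^2I(\tau)).
\]
Dividing by $2\tau$ and summing over the dyadic $\tau\in[\tau_0,\frac12]$, we get $g(1)\le\Omega(t)\big(2/\tau_0+\sum_\tau\tau I(\tau)\big)$.

For $\sigma\in[\tau/2,\tau]$ we have $I(\tau)\le2I(\sigma)$, so the last sum is at most $8D(y\Vert z)$. With $h_i=|\sqrt{y_i}-\sqrt{z_i}|$ we have $|v_i|/\sqrt{z_i}\le2h_i+h_i^2\le1+2h_i^2$ and $\sum h_i^2\le D(y\Vert z)$. Hence $1/\tau_0\le1+2\sqrt{I(0)}\le K(1+D(y\Vert z))$.
\end{IEEEproof}

\begin{thm}\label{thm:iid}
For $0<t\le n$,
\[
c\,\Omega(t)\Big(1+\ln\frac nt\Big)\le C_n\le K\sum_{s=1}^n\frac{\Omega(s)}s .
\]
\end{thm}
\begin{IEEEproof}
For the upper bound, play $a_{N_s+\one}$ after $s$ days. Since $E_P[sP_i/(N_s(i)+1)]\le1$, we have $E_PD(sP\Vert N_s+\one)\le m$. By Lemma \ref{lem:env} the expected regret on day $s+1$ is at most $K\Omega(s)/s$ for $s\ge1$. On the first day it is at most $K\Omega(1)$.

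For the lower bound, take a strategy with maximal expected regret $C$ and restart it after every $n$ outcomes. Let the outcomes arrive as independent Poisson processes with rates $y_i$, where $|y|\le2t$. Let $A_u$ be the action proposed at time $u$. The number $Z$ of arrivals before time $n/t$ is independent of the sequence of outcomes, so
\begin{equation}\label{eq:poisson}
\int_0^{n/t}E_yD_F(y,A_u)\,du\le C\,E\lceil Z/n\rceil\le3C.
\end{equation}
If $u\sum_iw_i^2/y_i\le m$, the laws of the observations up to time $u$ under the rates $y+w$ and $y-w$ have Hellinger affinity at least $e^{-m}$. They therefore have a common part of mass at least $e^{-2m}/2$. Apply this with $t=n$ to an admissible pair. Then (\ref{eq:pair}) and (\ref{eq:poisson}) give $\Omega(n)\le KC$.

Now let $(x,v)$ be admissible with $|x|\le t$. Let the measure $\mu$ be the second derivative of $\tau\mapsto F(x+\tau v)$ on $(-1,1)$. With $d(\theta)=1-|\theta|$ we have $\Delta(x,v)=\int d(\theta)\,\mu(d\theta)$. Expanding the nonnegative convex function $\tau\mapsto D_F(x+\tau v,a)$ around a minimizer gives
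\[
D_F(x+\tau v,a)\ge\int\big[(1-s_\theta)(\tau-\theta)_++s_\theta(\theta-\tau)_+\big]\,\mu(d\theta).
\]
Here $s_\theta\in[0,1]$ depends on $a$ but not on $\tau$. It equals $1$ to the left of the minimizer and $0$ to the right.

For $a=A_u$ we regard $s_\theta$ as a test. Suppose that $d(\theta)\ge1/u$ and $0\le z\le\sqrt{d(\theta)/u}$. Since $x+\theta v\ge d(\theta)x$, the laws for $\tau=\theta\pm z$ have a common part as above. The two error probabilities then add up to at least $c$. Integration over $z$ yields
\[
\int_{-1}^1E_{x+\tau v}D_F(x+\tau v,A_u)\,d\tau\ge\frac cu\int_{d(\theta)\ge1/u}d(\theta)\,\mu(d\theta).
\]
For $1\le u\le n/t$, the integral of $d(\theta)$ over either omitted end interval is at most
\[
\Delta\big(x\pm(1-1/u)v,\,v/u\big)=\frac1u\Delta\big(ux\pm(u-1)v,\,v\big)\le\frac{\Omega(2n)}u,
\]
because $ux\pm(u-1)v\ge x$. Integrating over $u\in[1,n/t]$ and using (\ref{eq:poisson}), we obtain $\Delta(x,v)\ln(n/t)\le KC+2\Omega(2n)\le KC$.
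\end{IEEEproof}

\section{PORTFOLIO THEORY}

We describe an asset by the vector $w\in\mathbb R_+^m$ of its price relatives under the $m$ outcomes. Portfolios are convex combinations of assets. Logarithms and exponentials of vectors are taken coordinatewise.

\begin{defn}
A \emph{stock market of scale} $\lambda>0$ is a problem of the form $G(x)=\lambda\max_{w\in\mathcal W}\ip{\ln w}x$, where the set of portfolios $\mathcal W\subset\mathbb R_+^m$ is compact, convex and contains a strictly positive vector. It may have infinitely many extreme points.
\end{defn}

For such a market the function
\begin{equation}\label{eq:market}
\lambda\sum_iP_i\ln P_i-G(P)=\lambda\min_{w\in\mathcal W}\sum_iP_i\ln\frac{P_i}{w_i}
\end{equation}
is convex on the simplex, as a partial minimum of a jointly convex function. Since $G$ is convex too, $G$ is differentiable at positive $Q$ and $D_G(P,\nabla G(Q))\le\lambda D(P\Vert Q)$. This is the inequality of Barron and Cover \cite{BC}.

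Any problem generates a market when its actions are turned into assets. The modulus controls how much the problem is changed by this.

\begin{thm}\label{thm:approx}
Let $G$ be the market of scale $\lambda$ whose portfolios form the closed convex hull of the assets $e^{a/\lambda}$, where $a$ ranges over the actions of $F$. If $t\ge1$ and $\lambda\ge K\Omega(t)$, then
\[
F(x)\le G(x)\le F(x)+\lambda|x|/t .
\]
\end{thm}
\begin{IEEEproof}
The first inequality is clear. Fix a distribution $P$ and put $z=tP+\one$. Every distribution $Q$ satisfies $D(tQ\Vert z)\le tD(Q\Vert P)+m$. By Lemma \ref{lem:env}, every action $a$ therefore satisfies
\[
\ip{a-a_z}Q\le D_F(Q,a_z)\le\lambda\big(D(Q\Vert P)+1/t\big).
\]
Choosing $Q_i$ proportional to $P_ie^{(a(i)-a_z(i))/\lambda}$ gives
\[
\sum_iP_i\,w_i\,e^{-a_z(i)/\lambda}\le e^{1/t}
\]
for $w=e^{a/\lambda}$. The left side is linear in $w$, so the bound holds for all portfolios. By Jensen's inequality, $\lambda\ip{\ln w}P\le\ip{a_z}P+\lambda/t\le F(P)+\lambda/t$.
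\end{IEEEproof}

\begin{cor}\label{cor:agg}
Let $1\le\ell\le n$. Given $M$ strategies, there is a strategy that on every sequence of length $n$ earns at most $K\Omega(n/\ell)(\ell+\ln M)$ less than the best of them. Moreover, for $n\ge3$,
\begin{equation}\label{eq:general}
R_n\le K\,\Omega\Big(\frac n{\ln n}\Big)\ln n\le K\,C_n\,\frac{\ln n}{\ln\ln n}.
\end{equation}
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:approx} with $t=n/\ell$, and read each strategy as an investor who holds one asset per day. Divide the initial capital equally among the $M$ investors. Their combined holding is a positive portfolio $w$ on each day, and its final wealth is at least $1/M$ times what the best investor would obtain with the whole capital. The vector $\lambda\ln w-(\lambda/t)\one$ is an action of $F$, and playing it loses at most $\lambda(\ln M+\ell)$.

For (\ref{eq:general}), take $\ell=\ln n$ and one nearly optimal constant strategy for each possible value of $N_n$. Then use Theorem \ref{thm:iid}.
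\end{IEEEproof}

\begin{thm}\label{thm:log}
The following conditions are equivalent.
\begin{enumerate}
\item $F$ is a stock market of some scale.
\item There is a $\lambda$ with $D_F(P,a_Q)\le\lambda D(P\Vert Q)$ for all distributions $P$ and all positive distributions $Q$.
\item $\liminf_n C_n/\ln n<\infty$.
\item $R_n=O(\ln n)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We have seen that 1 implies 2. Under 2, the strategy $a_{N_s+\one}$ has expected regret at most $\lambda\ln\frac{s+m}{s+1}$ on day $s+1$, which gives 3. Under 3, the modulus is bounded by Theorem \ref{thm:iid}. Then 4 follows from (\ref{eq:general}). Also a single $\lambda$ works for all $t$ in Theorem \ref{thm:approx}, so $F=G$ and 1 holds. Finally, 4 implies 3 because $C_n\le R_n$.
\end{IEEEproof}

From now on the constants may also depend on $F$ and $\alpha$.

\begin{cor}\label{cor:power}
For $0<\alpha<1$ the following conditions are equivalent.
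\begin{enumerate}
\item $C_n=O(n^\alpha)$.
\item $\Omega(t)\le Kt^\alpha$ for all $t>0$.
\item For every $t\ge1$ there is a market of scale $O(t^\alpha)$ that is within $O(t^{\alpha-1})$ of $F$ on the simplex.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Small $t$ cause no problem since $\Omega(t)\le Kt$. Theorem \ref{thm:iid} shows that 1 and 2 are equivalent, and Theorem \ref{thm:approx} shows that 2 implies 3. By (\ref{eq:market}), the second differences of a market of scale $\lambda$ are at most those of $\lambda\sum x_i\ln x_i$, so its modulus is at most $2m\lambda$. A uniform error $\varepsilon$ on the simplex changes $\Omega(t)$ by at most $4t\varepsilon$. Hence 3 implies 2.
\end{IEEEproof}

\section{INDIVIDUAL SEQUENCES}

\begin{lem}\label{lem:slope}
Assume that $\Omega(t)\le Kt^\alpha$ with $0<\alpha<1$. For $y\ge0$ and $x\ge\one$,
\begin{equation}\label{eq:slope}
|F(y+e_i)-F(y)|\le K(1+|y|)^\alpha,\qquad|a_x(i)|\le K|x|^\alpha .
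\end{equation}
For every action $a$ and $1\le r\le\sqrt{x_i}$,
\begin{equation}\label{eq:peak}
r\sqrt{x_i}\,|a(i)-a_x(i)|\le D_F(x,a)+Kr^{2-2\alpha}|x|^\alpha .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $g(r)=(F(y+re_i)-F(y))/r$. Then $0\le g(2r)-g(r)=\frac12\Delta(y/r+e_i,e_i)\le K(1+|y|/r)^\alpha$, and $|g(r)|\le K$ for $r\ge|y|$. Summing over the powers $r=1,2,4,\dots$ below $|y|$ gives the first bound. The second follows from $F(x)-F(x-e_i)\le a_x(i)\le F(x+e_i)-F(x)$.

For $v=\pm r\sqrt{x_i}\,e_i$, the inequality $D_F(x+v,a)\ge0$ reads $\ip{a-a_x}v\le D_F(x,a)+D_F(x+v,a_x)$. The last term is at most $\Delta(x,v)$, and (\ref{eq:scale}) applies.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let $0<\alpha<1$ and $C_n=O(n^\alpha)$. Then $R_n=O(n^\alpha\ell^{1-\alpha})$, where $\ell=1$ for $m=2$, $\ell=\ln\ln n$ for $m=3$, and $\ell=\ln n$ for $m\ge4$.
\end{thm}
\begin{IEEEproof}
By Corollary \ref{cor:power}, $\Omega(t)\le Kt^\alpha$. The bound with $\ell=\ln n$ is then (\ref{eq:general}), for any $m$.

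\medskip
\noindent\emph{Two outcomes.} Put $z_s=N_s+\one$. Divide the days into blocks in which $|z_s|$ runs from $t$ to $2t$, where $t=2,4,8,\dots$. In such a block take the market $G$ of Theorem \ref{thm:approx} with $\lambda=Kt^\alpha$, and play the action $\nabla G(z_s)-(\lambda/t)\one$.

Let $g(p)=G(p,1-p)$ and $p_s=z_s(1)/|z_s|$. Since $|z_{s+1}|\,|p_{s+1}-p_s|\le1$, convexity shows that the payoff on day $s+1$ is at least
\[
G(z_{s+1})-G(z_s)-|g'(p_{s+1})-g'(p_s)|-\lambda/t .
\]
By (\ref{eq:market}), $g'$ is a nondecreasing $\lambda$-Lipschitz function of $\ln\frac p{1-p}$. Consider the outcome whose coordinate is at least $t/2$ at the start of the block. Its occurrences move $g'(p_s)$ in one direction, by at most $\lambda\ln3$ in total. The other outcome moves $g'(p_s)$ in the opposite direction.

Also $|g'(p_s)|\le Kt^\alpha$ throughout the block. Indeed, $\partial_iG(z_s)$ lies between $G(z_s)-G(z_s-e_i)$ and $G(z_s+e_i)-G(z_s)$, we have $|G-F|\le3\lambda$ at these points, and (\ref{eq:slope}) applies. The total variation of $g'(p_s)$ in the block is therefore at most $Kt^\alpha$. So the payoff in the block is at least the increase of $F(z_s)$ minus $Kt^\alpha$. Summing over the blocks and using (\ref{eq:slope}) gives $R_n\le Kn^\alpha$.

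\medskip
\noindent\emph{Three outcomes.} Let $n$ be large and put
\[
L=\ln n,\quad\lambda=(n/\ell)^\alpha,\quad B=n^\alpha L^2,\quad q=1/\alpha,\quad\Lambda=L^{4q(q+3)} .
\]
By Corollary \ref{cor:agg} it is enough to achieve regret $O(\lambda\ell)$ with the help of $O(\ell)$ bits of advice that may depend on the whole sequence. Let $a^*=a_{N_n+\one}$. By (\ref{eq:slope}), $\ip{a^*}{N_n}\ge F(N_n)-Kn^\alpha$. As $n^\alpha\le\lambda\ell$, it suffices to compete with $a^*$.

\emph{Step 1: the candidates.} Apply Corollary \ref{cor:agg} to $n^{O(1)}$ strategies that switch once between two constant actions. This gives one strategy that earns at least $F(N_t)+F(N_n-N_t)-Kn^\alpha L$ for every $t$. It beats $a^*$ if $D_F(N_t,a^*)>B$ for some $t$. At the cost of one bit we may thus assume that $D_F(N_t,a^*)\le B$ for all $t$.

A further $O(\ell)$ bits specify powers of two $\bar x_i$ with $\bar x_i\le N_n(i)+1<2\bar x_i$. On the first $s=\lceil n/L^q\rceil$ days we use the strategy behind (\ref{eq:general}), with regret at most $Ks^\alpha L\le Kn^\alpha$. Call the most frequent outcome on these days $0$, so that $N_s(0)\ge n/(3L^q)$.

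After day $t\ge s$, a \emph{candidate} is an action $a_x$ such that $x$ is an integer vector, $|x|=n+3$, $\bar x_i\le x_i<2\bar x_i$ for all $i$, and
\[
D_F(N_s,a_x)\le B,\qquad D_F(N_t,a_x)\le B .
\]
The candidates form a finite set that is known to the player and contains $a^*$.

\emph{Step 2: locating a coordinate.} Fix $i$ and put $k=N_t(i)+1$ and $\rho=\bar x_i/k$. We claim the following about the values $a(i)$ of the candidates.
\begin{itemize}
\item[(a)] They lie in one interval of length $KB/\sqrt k$.
\item[(b)] If $k\ge\Lambda(N_s(i)+1)$ and $\rho\ge\Lambda$, they lie in two intervals of length $\lambda/\sqrt{gk}$, where $g=\min(k,\rho)^{\alpha/2}$.
\end{itemize}
By (\ref{eq:slope}), a candidate satisfies $D_F(N_t+\one,a)\le KB$. So (a) follows from (\ref{eq:peak}) at the point $N_t+\one$ with $r=1$.

In case (b) we have $i\ne0$, since $\Lambda N_s(0)>n+1$. Let $i'$ be the third outcome. The assumptions give
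\[
N_s(0)N_t(i)-N_s(i)N_t(0)\ge\frac{nk}{4L^q}.
\]
For a candidate $a_x$, Cramer's rule therefore gives
\[
x=c_1N_s+c_2N_t+c_3e_{i'},\qquad|c_1|,|c_2|\le KL^q\rho .
\]
Fix candidates $a^+$ and $a^-$ with the largest and the smallest $i'$-th coordinate. One of them, call it $a$, satisfies $c_3(a_x(i')-a(i'))\le0$. The payoffs of two candidates differ by at most $B$ on $N_s$ and on $N_t$. Hence
\[
D_F(x,a)=\ip{a_x-a}x\le KL^q\rho B .
\]
Use (\ref{eq:peak}) with $r=g\sqrt\rho\le\sqrt{x_i}$. We have $r\sqrt{x_i}\ge g\rho\sqrt k$ and $r^{2-2\alpha}\le g^2\rho^{1-\alpha}\le\rho$. Since $\sqrt g\ge L^{q+3}$, it follows that
\[
\sqrt k\,|a_x(i)-a(i)|\le\frac{Kn^\alpha L^{q+2}}g\le\frac\lambda{2\sqrt g}.
\]
The intervals centered at $a^+(i)$ and $a^-(i)$ prove (b).

\emph{Step 3: the advice.} For each $i$ the player keeps a number $k_i'$ and an interval of length $\lambda/\sqrt{k_i'}$ containing $a^*(i)$. They are renewed when $k=N_t(i)+1$ reaches $k_i'$. After day $s$ we set $k_i'=2\Lambda k$. By (a), the interval is specified by $O(\ell)$ bits.

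At a renewal with $\rho\ge\Lambda$ we use (b), which costs one bit, and set $k_i'=gk$. At a renewal with $\rho<\Lambda$ we use (a) again and set $k_i'=2\Lambda k>2\bar x_i$, so no further renewal occurs. After each use of (b), either $\ln k$ grows by a factor of at least $1+\alpha/2$ before the next renewal, or $\ln\rho$ is multiplied by at most $1-\alpha/2$. Both quantities are monotone, and they lie in $[1,2L]$ when (b) is used. Thus there are $O(\ell)$ renewals and $O(\ell)$ bits in all.

\emph{Step 4: the play.} Between two consecutive renewals, the actions in the box formed by the three intervals make up a known compact convex set containing $a^*$. Outcome $i$ occurs at most $k_i'$ times in this period. Run projected gradient ascent \cite{Zin} on this set in the coordinates $\sqrt{k_i'}\,a(i)$, with step size $\lambda$. The squared diameter is at most $3\lambda^2$ and the squared gradients add up to at most $3$. The regret against $a^*$ is therefore at most $3\lambda^2/(2\lambda)+3\lambda/2=3\lambda$. There are $O(\ell)$ periods, so the total is $O(\lambda\ell)$.
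\end{IEEEproof}

\section{EXTREMAL PROBLEMS}

In the examples two of the outcomes are called $+$ and $-$. We write
\[
k=x_++x_-,\qquad y=x_+-x_-,\qquad t=|x|,\qquad\kappa=1-2\alpha .
\]
The \emph{slope} of an action is $(a(+)-a(-))/2$. The hard sequences consist of phases of equal length in which $+$ and $-$ become more and more frequent. Each phase reveals a finer digit of the best slope, while the final action stays nearly optimal for all the phases.

\begin{lem}\label{lem:tree}
Let $T$ be a positive integer and consider a complete binary tree with internal nodes at levels $j=0,\dots,J-1$. Each leaf carries an action, and each internal node $\tau$ carries a distribution $P_\tau$. Suppose there are $b_j>0$ and $p_j\ge4/T$ such that, for every node $\tau$ at level $j$,
\begin{enumerate}
\item $P_\tau(+)$ and $P_\tau(-)$ are at least $p_j/4$;
\item the slopes below the right child exceed those below the left child by at least $b_j$;
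\item $T\,D_F(P_\tau,a)\le\frac1{12}b_j\sqrt{Tp_j}$ for every action $a$ below $\tau$.
\end{enumerate}
Then $R_{JT}\ge\frac1{12}\sum_jb_j\sqrt{Tp_j}$ and $\Omega(T)\ge\frac56b_0\sqrt{Tp_0}$.
\end{lem}
\begin{IEEEproof}
We define vectors $\bar a^\tau$ from the leaves upwards, starting with the given actions. At an internal node $\tau$, draw $T$ independent outcomes from $P_\tau$ and let $\xi$ be their count vector minus $TP_\tau$. Move to the child $\sigma$ with the larger value of $\ip{\bar a^\sigma}\xi$. Let $\bar a^\tau$ be the expectation of $\bar a^\sigma$.

Starting at the root, this procedure generates $JT$ outcomes and ends at a leaf with some action $a$. The conditional mean of $a$ on arrival at $\sigma$ is $\bar a^\sigma$. In the phase at $\tau$, any strategy earns at most $TF(P_\tau)$ in expectation. By condition 3, the action $a$ earns in expectation at least
\[
TF(P_\tau)-\tfrac1{12}b_j\sqrt{Tp_j}+\tfrac12E|\ip d\xi| ,
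\]
where $d$ is the difference of the vectors at the right and left children. The slope of $d$ is at least $b_j$.

By condition 1, each outcome can be generated so that with probability $p_j/2$ it is a fair toss between $+$ and $-$. Let $Z$ count these tosses, and condition on everything except their results. Symmetry and Khintchine's inequality give $E|\ip d\xi|\ge b_jE\sqrt{Z/2}$. H\"older's inequality gives $E\sqrt Z\ge(EZ)^{3/2}(EZ^2)^{-1/2}\ge\frac12\sqrt{Tp_j}$. Thus $\frac12E|\ip d\xi|\ge\frac16b_j\sqrt{Tp_j}$. The first claim follows since $F(N_{JT})\ge\ip a{N_{JT}}$.

At the root, the pair $x=TP_\tau$, $v=\frac12\sqrt{Tp_0}\,(e_+-e_-)$ is admissible. Bounding $F(x+v)$ and $F(x-v)$ from below by actions under the right and left child gives the second claim.
\end{IEEEproof}

We next describe the building block of the examples. For a symmetric probability measure $\nu$ on $[-1,1]$ let
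\[
\Phi(Y,H)=\int(Y-\theta H)_+\,\nu(d\theta).
\]
This function is convex and homogeneous. It is even in $H$ and hence nondecreasing for $H\ge0$. Below, primes denote derivatives at $x$ along a direction $v$.

\begin{lem}\label{lem:smooth}
Let $Y$ be linear and let $H\ge0$ be convex, homogeneous and continuous. Assume that on the open orthant $H$ has a locally Lipschitz gradient, and that $H''\le K_0\sum_iv_i^2/x_i$ almost everywhere along each line. Then $\Phi(Y,H)$ is convex. At an admissible pair with $x$ positive, its second difference is at most
\[
2mK_0+s\,\nu\{\theta:|Y(x)-\theta H(x)|\le s\}
\]
for any $s\ge|Y'|+|H'|$.
\end{lem}
\begin{IEEEproof}
Convexity follows from the monotonicity of $\Phi$. Since $x\pm\tau v\ge(1-\tau)x$, Taylor's formula shows that $H(x\pm v)$ is within $mK_0$ of $H(x)\pm H'$. As $\Phi$ is $1$-Lipschitz in $H$, linearizing $H$ changes the second difference by at most $2mK_0$. Finally, the second difference of $u\mapsto u_+$ with step $w$ equals $(|w|-|u|)_+$.
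\end{IEEEproof}

By continuity it is enough to consider positive $x$ when bounding $\Omega$. We shall also use the function
\[
h(r,u)=(r-u)_+^2/r,\qquad r,u\ge0,
\]
with $h(0,u)=0$. It is convex, homogeneous and nondecreasing in $r$, and its partial derivatives are bounded by $2$. It vanishes for $r\le u$, is at most $r$, and is at least $r/4$ for $r\ge2u$. For $0<u<r$ its Hessian form is
\begin{equation}\label{eq:h}
\frac2r\Big(u'-\frac ur\,r'\Big)^2\le4\Big(\frac{u'^2}u+\frac{r'^2}r\Big).
\end{equation}

\begin{thm}\label{thm:four}
For $m\ge4$ and $0<\alpha<1/2$ there is a problem with bounded payoffs such that $C_n=\Theta(n^\alpha)$ and $R_n=\Theta(n^\alpha(\ln n)^{1-\alpha})$.
\end{thm}
\begin{IEEEproof}
Call two further outcomes $*$ and $0$. Let $\nu$ be the symmetric Cantor measure on $[-\frac12,\frac12]$ whose intervals of generation $j$ have length $2^{-j/\kappa}$ and mass $2^{-j}$. It satisfies $\nu(I)\le K|I|^\kappa$ for all intervals $I$. With $\gamma=(1+\kappa)/(2\kappa)>1$, define
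\[
V=k^\gamma t^{1-\gamma},\qquad H=x_*+h(V,x_*),\qquad F=\Phi(y,H).
\]
These functions are convex, homogeneous and Lipschitz. In particular $F$ is generated by a bounded set of actions. We have $H\ge\max(x_*,V/4)$, and $H=x_*$ when $V\le x_*$.

\emph{The modulus.} We have
\[
V'=V\Big(\gamma\frac{k'}k+(1-\gamma)\frac{t'}t\Big),\qquad V''=\gamma(\gamma-1)V\Big(\frac{k'}k-\frac{t'}t\Big)^2 .
\]
Since $V\le k\le t$, the Cauchy--Schwarz inequality bounds both $V''$ and $V'^2/V$ by $K\sum v_i^2/x_i$. By (\ref{eq:h}), Lemma \ref{lem:smooth} applies. For admissible pairs $|V'|\le K\sqrt k$, so we may take $s=K(\sqrt k+\sqrt{x_*})$. Hence
\[
\Delta(x,v)\le K+Ks^{1+\kappa}H^{-\kappa}\le K+Kk^{(1+\kappa)/2}V^{-\kappa}+Kx_*^{(1-\kappa)/2}\le K(1+t^\alpha).
\]
The upper bounds now follow from Theorems \ref{thm:iid} and \ref{thm:upper}.

\emph{The tree.} Let $T$ be large and put
\[
J=\Big\lfloor\frac\kappa2\log_{16}T\Big\rfloor,\qquad b_j=\tfrac12\,4^{-j},\qquad p_j=24^{-2\kappa}\,16^j\,T^{-\kappa}.
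\]
The root is $[-\frac12,\frac12]$. A node at level $j$ is a Cantor interval of generation $2j$, and its children are its leftmost and rightmost subintervals of generation $2j+2$. Choose a point $\theta_\tau$ in each node or leaf $\tau$. A leaf $z$ carries the action
\[
\ip ax=\int_{\theta\le\theta_z}(y-\theta x_*)\,\nu(d\theta)\le\Phi(y,x_*)\le F(x).
\]
Its slope is $\nu\{\theta\le\theta_z\}$, so condition 2 of Lemma \ref{lem:tree} holds.

At level $j$ let $P_\tau$ have $k=p_j$, $x_*=p_j^\gamma$ and $y=\theta_\tau p_j^\gamma$, with the remaining mass on $0$. Condition 1 holds because $p_j\le T^{-\kappa/2}$. At $P_\tau$ we have $H=x_*$. Only the $\theta$ between $\theta_\tau$ and $\theta_z$ contribute to the regret, so
\[
T\,D_F(P_\tau,a)\le Tp_j^\gamma\,4^{-j/\kappa}\,4^{-j}=\tfrac1{12}b_j\sqrt{Tp_j}.
\]
This is condition 3. Since $b_j\sqrt{Tp_j}=cT^\alpha$ for all $j$, we get $R_{JT}\ge cJT^\alpha$ and $\Omega(T)\ge cT^\alpha$. Taking $T=\lfloor n/\ln n\rfloor$ gives the lower bound for $R_n$, and Theorem \ref{thm:iid} gives the one for $C_n$.
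\end{IEEEproof}

With three outcomes there is no room for the outcome $*$. Successive frequencies $p_j$ must then be much further apart, which leaves only about $\ln\ln n$ phases.

\begin{thm}\label{thm:three}
For $m=3$ and $0<\alpha<1/4$ there is a problem with bounded payoffs such that $C_n=\Theta(n^\alpha)$ and $R_n=\Theta(n^\alpha(\ln\ln n)^{1-\alpha})$.
\end{thm}
\begin{IEEEproof}
Put $\zeta=1-1/(2\kappa)$, which lies in $(0,\frac12)$ because $\alpha<1/4$. For each sufficiently large power of two $T$ we build a tree with the parameters
\[
p_0=T^{-\kappa/2},\qquad p_{j+1}=p_j^\zeta,\qquad b_j=\frac{T^\alpha}{\sqrt{Tp_j}},\qquad w_j=b_j^{1/\kappa},\qquad\eta_j=\frac1{6\sqrt{Tp_j}} .
\]
Its internal levels are the $j\ge0$ with $p_j^{\zeta/2}\le1/192$. Their number is $J(T)=\Theta(\ln\ln T)$. Direct calculation gives $w_0=T^{-1/4}$, $\eta_j\le w_j$, and
\begin{equation}\label{eq:ratios}
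\frac{w_{j+1}}{w_j}\le\frac{b_{j+1}}{b_j}\le\sqrt{Tp_j}\,w_j\,\frac{b_{j+1}}{b_j}=p_j^{\zeta/2}\le\frac1{192}.
\end{equation}

Each node $\tau$ has a center $\theta_\tau$. If $\tau$ is internal at level $j$, its children have centers $\theta_\tau\pm3w_j$ and its \emph{window} is $[\theta_\tau-2w_j,\theta_\tau+2w_j]$. We write $b_\tau,w_\tau,p_\tau,\eta_\tau$ for its parameters and call $b_\tau$ its weight. By (\ref{eq:ratios}), the subtree rooted at $\tau$ lies within $4w_\tau$ of $\theta_\tau$, has total weight at most $2b_\tau$, and has disjoint windows. Since $\sum_TT^{-1/4}$ converges, we can place the trees in disjoint subintervals of $[-\frac12,\frac12]$ of lengths $8T^{-1/4}$.

Let $\nu$ be uniform on $[-1,1]$ and define
\[
H_\tau=\eta_\tau k+w_\tau h(k,p_\tau t),\qquad F=\sum_\tau b_\tau\,\Phi(y-\theta_\tau k,H_\tau),
\]
where the sum is over the internal nodes of all the trees. The weights are summable, so $F$ is convex, homogeneous and Lipschitz. Note that $H_\tau\le2w_\tau k$.

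\emph{The modulus.} We first show that the windows contained in an interval $I$ have total weight at most $K|I|^\kappa$. Within one tree, the last common ancestor of two nodes lies between them. So one of the nodes in question is an ancestor of all the others, and the tree contributes at most $2\min(|I|,T^{-1/4})^\kappa$. All but at most two of the contributing trees have their whole subinterval inside $I$. They have $T^{-1/4}\le|I|$, and a geometric series gives the claim.

By (\ref{eq:h}), Lemma \ref{lem:smooth} applies to each term of $F$ with a common $K_0$. We may take $s=K\sqrt k$, because the derivatives of $h$ vanish unless $p_\tau t<k$, and then $p_\tau|t'|\le\sqrt{3k}$. Let $I$ be the interval with center $y/k$ and radius $s/k$. The lemma gives
\[
\Delta(x,v)\le K+K\sum_\tau b_\tau\min\big(\sqrt k,\;k/H_\tau\big),
\]
where the sum is now over the windows that meet $I$. The windows contained in $I$ contribute at most $K\sqrt k\,|I|^\kappa\le Kk^\alpha$. At most two other windows meet $I$. For such a window, if $k\ge2p_\tau t$, then $H_\tau\ge w_\tau k/4$ and its term is at most
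\[
b_\tau\min(\sqrt k,4/w_\tau)\le4b_\tau w_\tau^{-\kappa}k^{(1-\kappa)/2}=4k^\alpha .
\]
If $k<2p_\tau t$, we use $H_\tau\ge\eta_\tau k$ and bound its term by $KT^\alpha\min(\sqrt{t/T},1)\le Kt^\alpha$. Thus $\Omega(t)\le K(1+t^\alpha)$, and Theorems \ref{thm:iid} and \ref{thm:upper} give the upper bounds.

\emph{The tree.} Fix $T$. A leaf $z$ carries the action
\[
\ip ax=\sum_{\sigma:\ \theta_\sigma<\theta_z}b_\sigma(y-\theta_\sigma k),
\]
where $\sigma$ ranges over the internal nodes of all the trees. It is an action since $\Phi(Y,H)\ge Y_+$. At level $j$ let $P_\tau$ have $k=p_j$ and $y=\theta_\tau p_j$. Conditions 1 and 2 of Lemma \ref{lem:tree} are immediate.

For $\sigma\ne\tau$ the point $\theta_\tau$ is outside the window of $\sigma$. At $P_\tau$ the corresponding term of $F$ therefore equals $b_\sigma(y-\theta_\sigma k)_+$. It contributes to the regret of a leaf $z$ below $\tau$ only if $\theta_\sigma$ lies between $\theta_\tau$ and $\theta_z$. These nodes belong to the subtree of one child of $\tau$ and have total weight at most $2b_{j+1}$. The term $\sigma=\tau$ contributes $b_j\eta_jp_j/4$. By (\ref{eq:ratios}),
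\[
T\,D_F(P_\tau,a)\le8Tp_jw_jb_{j+1}+\tfrac14Tb_j\eta_jp_j\le\Big(\frac1{24}+\frac1{24}\Big)b_j\sqrt{Tp_j}.
\]
This is condition 3. Hence $R_{J(T)T}\ge J(T)T^\alpha/12$ and $\Omega(T)\ge cT^\alpha$. For the lower bound on $R_n$, take the largest power of two $T$ with $J(T)T\le n$, so that $T=\Theta(n/\ln\ln n)$. The lower bound on $C_n$ follows from Theorem \ref{thm:iid}.
\end{IEEEproof}

\section{CONCLUSION}

In \cite{Har}, gambling is singled out among the stock markets by sufficiency. We have shown that the stock markets are in turn singled out among all problems with finitely many outcomes by logarithmic minimax regret. A power law for $C_n$ measures how well a problem can be approximated by markets. The agreement between memoryless sources and individual sequences, familiar from coding, holds in order of magnitude for logarithmic regret and for power laws on two outcomes. It can fail on every larger alphabet, and the size of the failure distinguishes three outcomes from four.

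We have not determined whether Theorem \ref{thm:upper} is sharp for $m=3$ and $\alpha\ge1/4$, or for $m\ge4$ and $\alpha\ge1/2$. The latter case concerns only unbounded payoffs, since bounded payoffs always give $R_n=O(\sqrt n)$.

\end{document}
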